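# How Little Can an Accurate Classifier Leak? The Optimal Exponent of Approximate Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner holds $n$ independent records and wants to reveal which class their distribution belongs to, and nothing else about it. Exact invariance within each class is often impossible, even for a coin. We determine how closely it can be approached. For arbitrary families on a finite alphabet and any number of classes, the optimal exponent of the adversary's advantage is a number $\Lambda^*$ given by an obstacle problem on the complexified probability simplex. Every smaller exponent is attainable with exponentially small error, and no larger one is attainable with error bounded below $1/2$. For two classes we also determine the best accuracy at every larger exponent. We then evaluate $\Lambda^*$ for the task of deciding whether a bounded mean is at most $a$ or at least $b$. As the gap shrinks, $\Lambda^*$ is asymptotic to $\pi^2/4$ times the Chernoff exponent.

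## 1 Introduction

Many systems release one decision computed from many records. A device reports a user's category, or a hospital reports whether a model's expected loss on its patients is low or high. The decision is meant to be public, while every other feature of the data distribution is sensitive. Even a one-bit report can leak such features, because the probability of a wrong report varies among distributions that have the same correct answer.

The ideal remedy is a *pivotal* representation, whose law is the same for all distributions in a class. Adversarial training aims at such invariance [3, 13], and for classifiers it is the requirement of equalized odds [5]. Recent theory describes when exact pivots exist [22] and shows that they are asymptotically lossless for a finite null hypothesis [6]. For infinite families, however, exactness can be out of reach. Consider deciding whether a coin has bias in $[0,a]$ or in $[b,1]$. The probability of any report is a polynomial in the bias, so if it is constant on $[0,a]$ it is constant everywhere.

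Some leakage must therefore be accepted. The simple way to limit it is to make the error small, since a classifier's leakage is at most its worst-case error. This gives leakage decaying at the Chernoff rate [2]. To our knowledge, the optimal rate was not known even for the coin.

> *How fast can the leakage of an accurate representation decay with the number of records? If we demand a faster decay, how much accuracy remains?*

**Our Contributions.** We answer both questions on finite alphabets, with no convexity, smoothness or algebraic assumption on the families.

- For any number of classes we characterize the optimal leakage exponent (Theorems 3.1 and 3.2). A demand for leakage $e^{-n\Lambda}$ fixes the classifier's behavior on a region of complex-valued distributions. This region grows with $\Lambda$, and the optimal exponent is the value at which it first joins two classes.
- For two classes we determine, at every leakage exponent, the optimal exponent of the gain over random guessing (Theorem 3.3).
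- For thresholding a mean, we show that the ratio of the optimal exponent to the Chernoff exponent tends to $\pi^2/4\approx2.47$ as the gap shrinks (Theorem 4.1).

## 2 Preliminaries

**Problem Setup.** Let $\Delta$ be the simplex of distributions on $[d]$, with $d\ge2$. Each label $y\in[M]$, $M\ge 2$, has a nonempty family $K_y\subseteq\Delta$, and we put $K=\bigcup_yK_y$. A data owner with label $y$ observes $X\sim P^n$ for some $P\in K_y$. The sensitive attribute is the identity of $P$ within $K_y$.

A randomized encoder releases $Z=f(X)$, with values in any measurable space, and a predictor outputs $h(Z)\in[M]$. We take the $K_y$ to be compact and pairwise disjoint. Passing to closures changes neither quantity below, and if two closures meet then the error is at least $1/2$.

**Definition 2.1 (Error).** $\mathrm{Err}=\max_y\sup_{P\in K_y}\Pr_P(h(Z)\ne y)$.

**Definition 2.2 (Leakage).** $\mathrm{Adv}=\max_y\sup_{P,P'\in K_y}\sup_E|\Pr_P(Z\in E)-\Pr_{P'}(Z\in E)|$.

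This is the attribute inference advantage of [23], taken for an unrestricted adversary who knows the label and for the worst pair of attribute values.

Releasing $h(Z)$ in place of $Z$ preserves the error and cannot increase the leakage. It therefore suffices to study *classifiers*: functions $\varphi_1,\dots,\varphi_M:[d]^n\to[0,1]$ that sum to one and give the probabilities of the outputs. Our lower bounds for classifiers hold for all representations.

**Notation.** The complexified simplex is
$$H=\Big\{z\in\mathbb C^d:\sum_iz_i=1\Big\},$$
which we identify with $\mathbb C^{d-1}$ by dropping one coordinate. Write $\|z\|=\sum_i|z_i|$ and $L(z)=\log\|z\|$. On $H$ we have $L\ge0$, with equality exactly on $\Delta$. For $g:[d]^n\to\mathbb R$, put
$$g[z]=\sum_{x\in[d]^n}g(x)\,z_{x_1}\cdots z_{x_n}.$$
Then $g[P]=\mathbb E_{P^n}g$ for $P\in\Delta$, and $|g[z]|\le\|g\|_\infty\|z\|^n$. A continuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. The function $L$ is psh. Constants denoted by $C$ may change from line to line and never depend on $n$.

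**Definition 2.3 (Leakage potential).** For $\Lambda>0$, a *$\Lambda$-potential* is a continuous psh function $u:H\to\mathbb R$ with
$$u\le L\ \text{ on }H,\qquad u\le-\Lambda\ \text{ on }K.$$
Let $U_\Lambda$ be the pointwise supremum of all $\Lambda$-potentials.

This is a weighted extremal function in the sense of Siciak [20]. It does not involve $n$, and for $d=2$ it is defined by an obstacle problem in the plane.

**Proposition 2.1.**

1. $U_\Lambda$ is nonincreasing in $\Lambda$, equals $-\Lambda$ on $K$, and has compact sublevel sets $\{U_\Lambda\le c\}$.
2. If $U_\Lambda>c_i$ on each of finitely many compact sets $E_i$, then a single $\Lambda$-potential satisfies the same inequalities.
3. If a polynomial $q$ satisfies $|q|\le B\|z\|^n$ on $H$ and $|q|\le Be^{-n\Lambda}$ on $K$, then $|q|\le Be^{nU_\Lambda}$ on $H$.

Part 3 explains the role of $U_\Lambda$. If the mean of a bounded statistic is $O(e^{-n\Lambda})$ on $K$, then it is exponentially small wherever $U_\Lambda<0$, including at points that are not probability distributions.

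## 3 Main Results

Call $\Lambda>0$ *separable* if there are pairwise disjoint compact sets $S_1,\dots,S_M\subset H$ with
$$K_y\subseteq S_y\ \text{ for all }y,\qquad\{U_\Lambda<0\}\subseteq S_1\cup\dots\cup S_M.$$
Separability passes to smaller values of $\Lambda$. Define
$$\Lambda^*=\sup\{\Lambda:\Lambda\text{ is separable}\}.$$
We show that $\Lambda^*$ is the optimal leakage exponent. As usual, an exponent counts as attained when the corresponding bound holds for all large $n$. All proofs are in the appendix.

### 3.1 Guarantees below the Critical Exponent

Our first tool converts a function that is holomorphic near the families into a statistic. Fix a smooth, compactly supported $\chi:H\to[0,1]$ that equals $1$ near $K$, and let $\Sigma$ be the support of $\nabla\chi$.

**Lemma 3.1.** Let $u$ be a $\Lambda$-potential and let $\varepsilon>0$. The following holds for all large $n$. Suppose $r$ is holomorphic near $\operatorname{supp}\chi$ and real on $K$, and that for some $B>0$,
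$$|r|\le B\|z\|^n\ \text{ on }\operatorname{supp}\chi,\qquad |r|\le Be^{nu}\ \text{ on }\Sigma.$$
Then some $g:[d]^n\to\mathbb R$ satisfies
$$\|g\|_\infty\le Be^{\varepsilon n},\qquad \sup_{P\in K}|g[P]-r(P)|\le Be^{-n(\Lambda-\varepsilon)}.$$

Applying the lemma to the indicator of a class gives a statistic that may be as large as $e^{\varepsilon n}$, so it need not be a probability. We instead run a crude classifier on a small fraction of the records and apply the lemma to its error. The resulting correction is exponentially small on every input, and it cancels the variation of the error within each class.

**Theorem 3.1.** For every $0<\Lambda<\Lambda^*$ there is $\kappa>0$ such that, for all large $n$, some classifier has
$$\mathrm{Err}\le e^{-\kappa n},\qquad\mathrm{Adv}\le e^{-n\Lambda}.$$

### 3.2 The Trade-off between Accuracy and Leakage

For the converse, we show that classifiers with small leakage assign a definite label to every point of a sublevel set of $U_\Lambda$.

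**Lemma 3.2 (Key lemma).** Let $0\le t<\Lambda$ and $\gamma>0$. Suppose that for all large $n$ some classifier has $\mathrm{Err}\le\frac12-\gamma e^{-nt}$ and $\mathrm{Adv}\le e^{-n\Lambda}$. Then $\{U_\Lambda<-t\}$ is a disjoint union of sets $T_y\supseteq K_y$ such that $T_y\cap\{U_\Lambda\le-t-\eta\}$ is compact for every $\eta>0$.

At $t=0$ the closures of these sets might still touch. We rule this out after an arbitrarily small decrease of $\Lambda$. The argument uses the fact that $n$ records cannot distinguish distributions at Hellinger distance much less than $n^{-1/2}$, and applies it at many scales.

**Theorem 3.2.** Let $\gamma>0$. If for all large $n$ some representation has $\mathrm{Err}\le\frac12-\gamma$ and $\mathrm{Adv}\le e^{-n\Lambda}$, then $\Lambda\le\Lambda^*$.

**Remark.** The optimal exponent is thus $\Lambda^*$ at every fixed error level in $(0,1/2)$, and also when the error must vanish.

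The same number governs other measures of leakage at a fixed error level. Replacing the output by a uniform label with a small constant probability bounds all output probabilities away from zero. The largest log-likelihood ratio within a class is then $O(\mathrm{Adv})$, and the largest Kullback–Leibler divergence is $O(\mathrm{Adv}^2)$. The reverse bounds always hold, the second by Pinsker's inequality. So the optimal exponent is $\Lambda^*$ for the Pufferfish privacy parameter [9] and $2\Lambda^*$ for Kullback–Leibler leakage.

To describe the accuracy that remains at larger exponents, let $M=2$ and define
$$\Gamma(\Lambda)=\sup\big\{t\ge0:\ \text{a connected subset of }\{U_\Lambda\le-t\}\text{ meets both }K_1\text{ and }K_2\big\}.$$
The value $t=0$ always qualifies, because $U_\Lambda\le0$ on $\Delta$.

**Theorem 3.3.** Let $M=2$ and $0<\Gamma<\Lambda$. Consider the requirement that, for all large $n$, some representation has
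$$\mathrm{Err}\le\tfrac12-e^{-n\Gamma},\qquad\mathrm{Adv}\le e^{-n\Lambda}.$$
It can be met if $\Gamma>\Gamma(\Lambda)$, and it cannot be met if $\Gamma<\Gamma(\Lambda)$.

**Remark.** The best gain over guessing is set by the lowest level at which the two classes can be connected in $U_\Lambda$. The omitted range $\Gamma\ge\Lambda$ is always feasible: use a uniformly consistent classifier with probability $4e^{-n\Gamma}$ and guess otherwise.

## 4 Thresholding a Mean

Take $d=2$ and identify $z=(1-p,p)$ with $p\in\mathbb C$. Let $K_1=[0,a]$ and $K_2=[b,1]$, where $0<a<b<1$.

This problem has the same optimal error and leakage as the nonparametric problem in which the records have an arbitrary law on $[0,1]$, with mean at most $a$ or at least $b$. Coins are a special case of that problem. Conversely, replacing each record $X_i$ by a Bernoulli$(X_i)$ bit produces a coin whose bias is the mean.

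The optimal error exponent is the Chernoff information $\mathsf C(a,b)$ between the coins of bias $a$ and $b$. As $a,b\to\mu\in(0,1)$,
$$\mathsf C(a,b)=(1+o(1))\,\frac{\ell^2}{2},\qquad \ell=\arcsin\sqrt b-\arcsin\sqrt a .$$

**Theorem 4.1.** For all $0<a<b<1$,
$$\Lambda^*\ \ge\ \frac{\pi^2\ell^2}{8\cosh^2(\pi\ell/2)}.$$
Conversely, fix $\mu\in(0,1)$ and $\varepsilon>0$. If $a<b$ are close enough to $\mu$, then $\Lambda^*\le\Lambda_\varepsilon:=(1+\varepsilon)^2\pi^2\ell^2/8$. Moreover, for each such pair and every large $n$, any representation with $\mathrm{Adv}\le e^{-n\Lambda_\varepsilon}$ has $\mathrm{Err}\ge\frac12-e^{-\Omega(n)}$. In particular,
$$\lim_{a,b\to\mu}\frac{\Lambda^*}{\mathsf C(a,b)}=\frac{\pi^2}{4}.$$

**Remark.** Let $\delta\to0$ and then let the gap shrink. An accurate decision with leakage $\delta$ needs a fraction $4/\pi^2\approx0.405$ of the records needed for error $\delta$, and no smaller fraction suffices.

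The constant has a geometric source. In the coordinate $p=\sin^2(\zeta/2)$, the obstacle is $L=\log\cosh(\operatorname{Im}\zeta)$. Demanding error $e^{-n\Lambda}$ fixes the decision out to distance about $\sqrt{2\Lambda}$ from each interval. Demanding leakage $e^{-n\Lambda}$ fixes it only out to distance about $\frac2\pi\sqrt{2\Lambda}$.

## 5 Related Work

**Invariant representations.** Edwards and Storkey [3] and Louppe, Kagan and Cranmer [13] train representations against an adversary that predicts a sensitive or nuisance variable. Zhao et al. [23] lower bound the error in terms of the adversary's advantage when the label and the attribute are dependent. Our adversary is given the label, so that dependence plays no part here.

**Exact pivots.** The closest statistical work concerns zero leakage. Linnik [12] studied similar tests using several complex variables. Zhang, Ramdas and Wang [22] characterize the existence of exact p-values and pivotal e-values for polytopes of distributions. He and Cheng [6] show that exact and pivotal e-values are asymptotically lossless for finite nulls. McCormack [14] studies unbiased tests through their power polynomials and gives natural hypotheses that admit only trivial ones. Our results remain informative when exact invariance forces a trivial classifier. The classical theory of error exponents [2, 7] controls the size of the error probability, whereas we control its variation within a class.

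**Polynomial approximation.** Rates of unconstrained approximation are described by the Bernstein–Walsh–Siciak theory [20, 21] and its weighted forms [1, 19]. Approximation of the sign function is treated sharply in [4]. We take two standard devices from this literature: telescoping successive approximants, and constructing approximants by solving a $\bar\partial$ equation (see [11]). The additional requirements here are that the polynomial be the mean of a probability-valued statistic and that the families be arbitrary. The hodograph method used for Theorem 4.1 is also classical.

Nacu and Peres [16] simulate analytic functions of a coin's bias with exponential tails, without optimizing the exponent. Complex-analytic bounds on estimators also appear in population recovery [15, 18].

## 6 Conclusion

We characterized the optimal leakage exponent of accurate classification for arbitrary families on a finite alphabet, and the full exponential trade-off between leakage and the gain over guessing for two classes. For a mean threshold with a small gap, the optimal exponent exceeds the Chernoff exponent by a factor tending to $\pi^2/4$. We have not determined the best error exponent $\kappa$ in Theorem 3.1. Our construction also proves existence without giving practical bounds at moderate $n$.

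# Appendix

## A Technical Tools

We use the following standard facts [10]. Plurisubharmonicity is a local property, preserved by finite maxima, positive combinations and holomorphic pullback. A continuous function that is psh outside a proper analytic subset is psh everywhere. Consequently, a continuous function is psh if its pullback under a branched covering is psh.

**Theorem A.1 ([8, Theorem 4.4.2]).** Let $\phi$ be psh on $\mathbb C^N$, and let $\nu$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\nu|^2e^{-\phi}<\infty$. Then $\bar\partial v=\nu$ has a solution with
$$\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\nu|^2e^{-\phi}.$$

**Lemma A.2 (Cut wire theorem [17, Theorem 5.2]).** Let $K_1,K_2$ be closed subsets of a compact metric space $S$. If no connected subset of $S$ meets both, then $S$ is a disjoint union of compact sets $S_1\supseteq K_1$ and $S_2\supseteq K_2$.

## B Missing Proofs

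### B.1 Proof of Proposition 2.1

Monotonicity is immediate. The function $L-\Lambda$ is a $\Lambda$-potential, so $U_\Lambda\ge L-\Lambda$. Hence $U_\Lambda=-\Lambda$ on $K$ and its sublevel sets are bounded. They are closed because a supremum of continuous functions is lower semicontinuous.

For part 2, each point of $E_i$ has a neighborhood on which some potential exceeds $c_i$. Take finite subcovers and the maximum of the corresponding potentials.

For part 3, the function $\max\{n^{-1}\log(|q|/B),-\Lambda\}$ is a $\Lambda$-potential. ∎

### B.2 Proof of Lemma 3.1

Apply Theorem A.1 with $\phi=2(n-2)u$ and $\nu=\bar\partial(\chi r)=r\,\bar\partial\chi$. The form $\nu$ is supported on the compact set $\Sigma$, where $|r|\le CBe^{(n-2)u}$. We obtain $v$ with
$$\int|v|^2e^{-2(n-2)u}(1+|z|^2)^{-2}\le CB^2,$$
and $q=\chi r-v$ is entire.

Let $D$ be the Euclidean ball of radius $1/n$ about $z\in H$. For $z'\in D$ we have $\|z'\|\le(1+C/n)\|z\|$. Since $u\le L$,
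$$e^{(n-2)u(z')}(1+|z'|^2)\le C\|z\|^n,\qquad |\chi r|(z')\le CB\|z\|^n.$$
Thus $\|q\|_{L^2(D)}\le CB\|z\|^n$, and the mean value inequality gives
$$|q(z)|\le Cn^{d-1}B\|z\|^n. \tag{1}$$
If $z\in K$ and $n$ is large, then $\chi=1$ and $u\le-\Lambda+\varepsilon/2$ on $D$. There $v=r-q$ is holomorphic, and the same argument gives
$$|r(z)-q(z)|\le Cn^{d-1}Be^{-(n-2)(\Lambda-\varepsilon/2)}. \tag{2}$$

By (1) and Liouville's theorem, $q$ is a polynomial of degree at most $n$. Write it as the restriction to $H$ of a homogeneous polynomial $\sum_{|k|=n}q_kz^k$. By homogeneity and continuity, (1) holds on all of $\mathbb C^d$. Apply Cauchy's estimate on the torus $|z_i|=k_i/n$, setting $z_i=0$ when $k_i=0$. With the standard lower bound on the size of a type class, this gives
$$|q_k|\le Cn^{d-1}B\prod_i(k_i/n)^{-k_i}\le Cn^{d-1}(n+1)^dB\binom nk .$$
For a sequence $x$ with count vector $k$, set $g(x)=\operatorname{Re}q_k/\binom nk$. Then $g[P]=\operatorname{Re}q(P)$ on $\Delta$. The last display and (2) give the two claims for large $n$. ∎

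### B.3 Proof of Theorem 3.1

Choose a separable $\Lambda_1>\Lambda$, with sets $S_y$, and choose $\theta\in(0,1/2)$ with $(1-2\theta)\Lambda_1>\Lambda$. Let $\chi=\sum_y\chi_y$, where the $\chi_y$ are smooth cutoffs that equal $1$ near $S_y$ and have pairwise disjoint compact supports $N_y$. Then $U_{\Lambda_1}\ge0$ on $\Sigma$.

*A crude classifier.* Let $m=\lfloor\theta n\rfloor$. Output a label $y$ for which $N_y\cap\Delta$ is nearest to the empirical distribution of the first $m$ records, and let $\psi_j$ be the indicator of output $j$. Near $N_y$ define the holomorphic function
$$r_j(z)=\psi_j[z]-\mathbf 1\{j=y\}.$$
These functions satisfy $\sum_jr_j=0$. Put $P_z=(|z_i|/\|z\|)_i\in\Delta$. The unused records contribute a factor $(\sum_iz_i)^{n-m}=1$, so for $z\in N_y$,
$$|r_j(z)|\le\|z\|^m\Pr\nolimits_{P_z}(\text{output}\ne y).$$

Let $\varrho>0$ be the least distance between two of the sets $N_y\cap\Delta$. By compactness there is $c>0$ such that $P_z$ is within $\varrho/4$ of $N_y\cap\Delta$ whenever $z\in N_y$ and $\|z\|\le e^c$. After decreasing $c$, Hoeffding's inequality bounds the probability above by $2de^{-cm}$ at those points. At the other points, $1\le e^{-cm}\|z\|^m$. In both cases,
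$$|r_j(z)|\le Ce^{-c\theta n}\|z\|^{2\theta n}\qquad\text{on }\operatorname{supp}\chi. \tag{3}$$

*The correction.* Proposition 2.1 gives a $\Lambda_1$-potential $u_1$ with $u_1>-c\theta/2$ on $\Sigma$. Then $u=2\theta L+(1-2\theta)u_1$ is a $\Lambda$-potential. By (3), Lemma 3.1 applies to $u$ and $r_j$ with $B=Ce^{-c\theta n/2}$. Take $\varepsilon=c\theta/8$ and put $\lambda=e^{-c\theta n/4}$. For large $n$ we obtain statistics $g_j$ with
$$\|g_j\|_\infty\le\lambda,\qquad |g_j[P]-r_j(P)|\le\lambda e^{-n\Lambda}\quad(P\in K).$$
Their average $\bar g$ satisfies $|\bar g[P]|\le\lambda e^{-n\Lambda}$ on $K$. Define
$$\varphi_j=\frac{\psi_j-g_j+\bar g+2\lambda}{1+2M\lambda}.$$
These functions are nonnegative and sum to one. For $P\in K_y$,
$$\left|\varphi_j[P]-\frac{\mathbf 1\{j=y\}+2\lambda}{1+2M\lambda}\right|\le2\lambda e^{-n\Lambda}.$$
Hence $\mathrm{Err}=O(\lambda)$ and $\mathrm{Adv}=O(\lambda e^{-n\Lambda})$. ∎

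### B.4 Proof of Lemma 3.2

*Normalization.* Fix $P_y\in K_y$ for each $y$. For the classifier on $n$ records, let $F_n(z)$ be the row vector $(\varphi_j[z])_j$, and let $\Pi_n$ be the stochastic matrix with rows $F_n(P_y)$. Its diagonal entries are at least $\frac12+\gamma e^{-nt}$. By diagonal dominance it is invertible, and the absolute row sums of $\Pi_n^{-1}$ are at most $e^{nt}/(2\gamma)$.

Put $G_n=F_n\Pi_n^{-1}$. Its coordinates sum to one. Writing $e_y$ for the standard basis vectors, we have
$$\|G_n(z)\|_\infty\le Ce^{nt}\|z\|^n\ \text{ on }H,\qquad\|G_n-e_y\|_\infty\le Ce^{n(t-\Lambda)}\ \text{ on }K_y. \tag{4}$$
Set $G_n=0$ for the finitely many remaining $n$, including $n=0$, and enlarge $C$ so that (4) still holds.

*Convergence.* Fix one coordinate $q_n$ of $G_n$, and let $D_n=q_n-q_{n-1}$ for $n\ge1$. By (4) and Proposition 2.1(3),
$$|D_n|\le Ce^{nt}\|z\|^n,\qquad |D_n|\le Ce^{n(t+U_\Lambda)}.$$
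So $\sum_nD_n$ converges absolutely on $\{U_\Lambda<-t\}$ to a function $q$. The convergence is uniform on each set $\{U_\Lambda\le-t-\eta\}$.

*The limit takes only the values $0$ and $1$.* Consider the polynomials
$$R_n=\sum_{i+j\le n}D_iD_j-\sum_{i\le n}D_i .$$
On $H$ they satisfy $|R_n|\le Cn^2e^{nt}\|z\|^n$. On $K$ we have $q^2=q$, and therefore
$$|R_n|=\Big|\sum_{i>n}D_i-\sum_{i+j>n}D_iD_j\Big|\le Cne^{n(t-\Lambda)}.$$
Proposition 2.1(3) gives $|R_n|\le Cn^2e^{n(t+U_\Lambda)}$, which tends to zero on $\{U_\Lambda<-t\}$. On that set $R_n\to q^2-q$ by absolute convergence. Hence $q\in\{0,1\}$ there.

It follows that $G=\lim G_n$ takes values in $\{e_1,\dots,e_M\}$. It is continuous on each compact set $\{U_\Lambda\le-t-\eta\}$. The sets $T_y=\{G=e_y\}$ have the required properties. ∎

### B.5 Proof of Theorem 3.2

Fix $0<\Lambda_2<\Lambda_1<\Lambda$. It suffices to show that $\Lambda_2$ is separable. Write $U=U_{\Lambda_1}$ and $\sigma=\Lambda_2/\Lambda_1$.

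Apply Lemma 3.2 with $t=0$ and exponent $\Lambda_1$, and let $G_n$, $G$ and $T_y$ be as in its proof. The bounds (4) also hold with the original exponent $\Lambda$. Put $T_y^\eta=T_y\cap\{U\le-\eta\}$, and let $S_y$ be the closure of $T_y\cap\{U_{\Lambda_2}<0\}$. The sets $S_y$ are compact, contain $K_y$, and cover $\{U_{\Lambda_2}<0\}$. Suppose for contradiction that $p\in S_y\cap S_{y'}$ with $y\ne y'$.

**Step 1: $p$ lies in $\Delta$.** Convex combinations of potentials with $L$ show that
$$U_{\Lambda_2}\ge\sigma U+(1-\sigma)L.$$
If $L(p)>0$, there is therefore $\eta>0$ such that all points near $p$ with $U_{\Lambda_2}<0$ have $U\le-\eta$. Then $p$ lies in both of the disjoint compact sets $T_y^\eta$ and $T_{y'}^\eta$, which is impossible.

**Step 2: local coordinates.** Relabel the alphabet so that $p_d>0$. Define $\Psi:\mathbb C^{d-1}\to H$ by setting, for $i<d$,
$$z_i=p_i+\zeta_i\ \text{ if }p_i>0,\qquad z_i=\zeta_i^2\ \text{ if }p_i=0.$$
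This is a branched covering, and $|\zeta|$ depends only on $z=\Psi(\zeta)$. Let $\mathcal B_\rho=\Psi(\{|\zeta|\le\rho\})$, which is a compact neighborhood of $p$.

Near $\zeta=0$ there are holomorphic square roots $s_i(\zeta)$ of the $z_i$, and $L\circ\Psi=\log\sum_i|s_i|^2$. This function is smooth, nonnegative and zero at $0$, so
$$L\circ\Psi\le C|\zeta|^2 \tag{5}$$
near $0$.

The map $s$ is an immersion at $0$. Since $\sum_is_i^2=1$, no directional derivative of $s$ is a nonzero multiple of $s$. Hence $s$ induces an immersion into projective space, and $L\circ\Psi$ is the pullback of the Fubini–Study potential. It is therefore strictly psh: there are $c_0,\rho_0>0$ such that
$$L\circ\Psi-c_0|\zeta|^2\ \text{ is psh on }|\zeta|<\rho_0. \tag{6}$$

**Step 3: a bound at each scale.** We claim there is $A>0$ such that, for every small $\rho$, at least one $j\in\{y,y'\}$ satisfies
$$U>-A\rho^2\quad\text{on }T_j\cap\mathcal B_{2\rho}. \tag{7}$$

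If $n\le n'\le n\Lambda/\Lambda_1$, then (4) and Proposition 2.1(3) give $\|G_{n'}-G_n\|_\infty\le Ce^{n'U}$. Sum this bound along $n_0=n$ and $n_{i+1}=\lfloor n_i\Lambda/\Lambda_1\rfloor$. For a fixed $\varrho>1$ and all large $n$, we get
$$\|G_n-G\|_\infty\le C\sum_{i\ge1}\exp(\varrho^inU)\qquad\text{on }\{U<0\}.$$
So there is a constant $A'>0$ such that $\|G_n-G\|_\infty\le1/4$ wherever $nU\le-A'$.

By (4) and (5), $G_n\circ\Psi$ is bounded on $|\zeta|\le n^{-1/2}$, uniformly in large $n$. Cauchy's estimate gives $c_1>0$ such that each coordinate of $G_n$ varies by at most $1/4$ on $\mathcal B_{c_1/\sqrt n}$.

Take $n=\lfloor c_1^2/(4\rho^2)\rfloor$ and $A=8A'/c_1^2$. For small $\rho$, the inequality $U\le-A\rho^2$ implies $nU\le-A'$. If (7) failed for both labels, the triangle inequality would give $1=\|e_y-e_{y'}\|_\infty\le3/4$. This proves the claim.

After exchanging the labels if necessary, (7) holds with $j=y$ for infinitely many $\rho\in\{4^{-1},4^{-2},\dots\}$.

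**Step 4: averaging over scales.** Fix a smooth $\beta:[0,\infty)\to[0,1]$ that is $0$ on $[0,1]$ and $1$ on $[3,\infty)$. Put
$$\beta_\rho=A\rho^2\,\beta(|\zeta|^2/\rho^2).$$
Its complex Hessian in $\zeta$ has norm at most a constant $C_1$ that does not depend on $\rho$. It is locally constant outside the shell $\rho\le|\zeta|\le2\rho$.

Choose an integer $N$ with $C_1/N\le(1-\sigma)c_0$. Among the scales from Step 3, choose $\rho_1>\dots>\rho_N$ with $2\rho_1<\rho_0$ and $A\rho_1^2<\Lambda_1$. Their closed shells are disjoint.

Now fix $0<\eta<A\rho_N^2$. Let $O\supseteq T_y^\eta$ be a bounded open set whose closure misses every $T_j^\eta$ with $j\ne y$. Every point of $\overline O$ either lies in $T_y^\eta$ or has $U>-\eta$. Hence
$$U>-\eta\ \text{ on }\partial O,\qquad U>-A\rho_i^2\ \text{ on }\overline O\cap\mathcal B_{2\rho_i}\quad(1\le i\le N). \tag{8}$$
By Proposition 2.1(2), some $\Lambda_1$-potential $u$ also satisfies (8). Define
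$$u_i=\begin{cases}\max\{u,\,-\eta-\beta_{\rho_i}\}&\text{on }O\cap\mathcal B_{2\rho_i},\\ u&\text{elsewhere.}\end{cases}$$
By (8), $u_i=u$ near the boundary of $O\cap\mathcal B_{2\rho_i}$. So $u_i$ is continuous, $u_i\circ\Psi$ is psh outside the $i$th shell, and $u_i\circ\Psi+C_1|\zeta|^2$ is psh everywhere. Each point has a neighborhood that meets at most one shell. By (6) and the choice of $N$, the function
$$\tilde u=\frac\sigma N\sum_{i=1}^Nu_i+(1-\sigma)L$$
is psh.

We have $u_i\le\max\{u,0\}\le L$, so $\tilde u\le L$. Also, $K$ misses $O\cap\mathcal B_{2\rho_1}$, by (8) and because $U=-\Lambda_1<-A\rho_1^2$ on $K$. Thus $\tilde u\le-\sigma\Lambda_1$ on $K$, and $\tilde u$ is a $\Lambda_2$-potential.

On $T_y^\eta\cap\mathcal B_{\rho_N}$ all the $\beta_{\rho_i}$ vanish, so $U_{\Lambda_2}\ge\tilde u\ge-\eta$ there. The scale $\rho_N$ does not depend on $\eta$. Letting $\eta\downarrow0$ gives $U_{\Lambda_2}\ge0$ on $T_y\cap\mathcal B_{\rho_N}$. This contradicts $p\in S_y$. ∎

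### B.6 Proof of Theorem 3.3

Suppose the requirement is met. Lemma 3.2 with $t=\Gamma$ splits each set $\{U_\Lambda\le-\Gamma-\eta\}$ into disjoint compact subsets of $T_1$ and $T_2$. No connected subset of it can meet both families, so $\Gamma(\Lambda)\le\Gamma$.

Conversely, suppose $\Gamma(\Lambda)<\Gamma$. Choose $t$ and $\varepsilon>0$ with $\Gamma(\Lambda)<t<t+\varepsilon<\Gamma$. The compact set $\{U_\Lambda\le-t\}$ contains $K$. Lemma A.2 splits it into disjoint compact sets $S_1\supseteq K_1$ and $S_2\supseteq K_2$. Choose $\chi$ as in B.3. Proposition 2.1(2) gives a $\Lambda$-potential $u$ with $u>-t$ on $\Sigma$.

Apply Lemma 3.1 with $B=e^{nt}$, taking $r=1$ near $N_1$ and $r=-1$ near $N_2$. It gives $g$ with
$$\|g\|_\infty\le e^{n(t+\varepsilon)},\qquad|g[P]-r(P)|\le e^{n(t+\varepsilon-\Lambda)}\quad(P\in K).$$
For large $n$, the functions $\varphi_1=\frac12+2e^{-n\Gamma}g$ and $\varphi_2=1-\varphi_1$ form a classifier. Its error is $\frac12-(2+o(1))e^{-n\Gamma}$, and its leakage is at most $4e^{n(t+\varepsilon-\Gamma)}e^{-n\Lambda}\le e^{-n\Lambda}$. ∎

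### B.7 Proof of Theorem 4.1

Write $\zeta=s+it$ and $p=\sin^2(\zeta/2)$. This map identifies exactly the points $\pm\zeta+2\pi k$, $k\in\mathbb Z$, and
$$L=\log(|p|+|1-p|)=\log\cosh t\le t^2/2.$$
Let $\alpha_1=2\arcsin\sqrt a$ and $\alpha_2=2\arcsin\sqrt b$, so that $\alpha_2-\alpha_1=2\ell$.

**Step 1: a conformal map.** For $\operatorname{Re}\omega>0$ define
$$\Phi(\omega)=\frac2\pi\int_0^1\frac{\tau^2\,d\tau}{\omega^2+\tau^2}=\frac2\pi\Big(1-\omega\arctan\frac1\omega\Big),\qquad J(\omega)=\omega-\omega^2\arctan\frac1\omega-\arctan\omega .$$
Differentiation gives $J'/\pi=\omega\Phi'$. Along $(0,\infty)$, $\Phi$ decreases strictly from $2/\pi$ to $0$, and $J$ decreases strictly from $0$ to $-\pi/2$. The boundary values of $\Phi$ are
$$\Phi(-i\tau)=\begin{cases}\frac2\pi(1-\tau\operatorname{artanh}\tau)+i\tau,&|\tau|<1,\\[2pt] \frac2\pi\big(1-\tau\operatorname{artanh}(1/\tau)\big),&|\tau|>1.\end{cases} \tag{9}$$
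The second expression increases from $-\infty$ to $0$ as $|\tau|$ increases from $1$ to $\infty$.

Parametrize the boundary of the half-plane by $\omega=-i\tau$. We use two Poisson representations.

- $\operatorname{Im}\Phi$ is the Poisson integral of $\tau\mathbf 1\{|\tau|<1\}$, because $\Phi=\frac i\pi\int_{-1}^1\frac{\tau\,d\tau}{\omega+i\tau}$. In particular, $|\operatorname{Im}\Phi|<1$.
- $\operatorname{Re}J/\pi$ is the Poisson integral of the function equal to $\tau^2/2$ for $|\tau|<1$ and to $-1/2$ for $|\tau|>1$. Direct integration verifies this for real $\omega$. Both sides are harmonic and invariant under conjugation, so they agree everywhere.

Let
$$\mathcal D=\Big\{s+it:\ |t|<1,\ s<\tfrac2\pi(1-t\operatorname{artanh}t)\Big\}\setminus(-\infty,0].$$
By (9), $\Phi$ maps the boundary of the quadrant $\{\operatorname{Re}\omega>0>\operatorname{Im}\omega\}$ bijectively onto the boundary of $\mathcal D\cap\{t>0\}$ in the Riemann sphere. The function $1/(\Phi+2i)$ is holomorphic in the quadrant and continuous on its closure. The argument principle applied to it shows that $\Phi$ maps the quadrant conformally onto $\mathcal D\cap\{t>0\}$. By reflection, $\Phi$ maps the right half-plane conformally onto $\mathcal D$.

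**Step 2: a potential for a half-line.** Define a harmonic function $v$ on $\mathcal D$ by $v(\Phi(\omega))=\operatorname{Re}J(\omega)/\pi$. Extend it by $-1/2$ on $(-\infty,0]$ and by $t^2/2$ elsewhere. The Poisson representation and (9) show that $v$ is continuous and that $v\ge-1/2$.

The identity $J'/\pi=\omega\Phi'$ says that $v_s-iv_t=\omega$ in $\mathcal D$. On the curved boundary of $\mathcal D$ we have $\omega=-it$, so $\nabla v=(0,t)$ there. Thus $v$ is $C^1$ across that curve, and away from $(-\infty,0]$ its distributional Laplacian is $0$ in $\mathcal D$ and $1$ outside. On the half-line $v$ attains its minimum, so the submean inequality holds there too. Hence $v$ is subharmonic on $\mathbb C$.

Put $w=t^2/2-v$. In $\mathcal D$ we have $w_s=-\operatorname{Re}\omega<0$, and $w$ vanishes on the curved boundary, so $w\ge0$. For $\lambda>0$, the function $w_\lambda(\zeta)=\lambda^2w(\zeta/\lambda)$ therefore has these properties:

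- it is continuous and nonnegative, and equals $\lambda^2/2$ on $(-\infty,0]$;
- its support lies in $\{s\le2\lambda/\pi,\ |t|<\lambda\}$;
- $t^2/2-w_\lambda$ is subharmonic.

**Step 3: the lower bound.** Let $0<\lambda<\pi\ell/2$ and define
$$W_1(\zeta)=\min\{w_\lambda(\zeta-\alpha_1),\,w_\lambda(-\zeta-\alpha_1)\},\qquad W_2(\zeta)=\min\{w_\lambda(\alpha_2-\zeta),\,w_\lambda(\zeta+\alpha_2-2\pi)\}.$$
Each $t^2/2-W_j$ is a maximum of two subharmonic functions. Since $2\lambda/\pi<\ell$, the $2\pi\mathbb Z$-translates of $W_1$ and $W_2$ have pairwise disjoint compact supports. Let $W$ be the sum of all these translates. It is even and $2\pi$-periodic, and $t^2/2-W$ is subharmonic. Set
$$u=\log\cosh t-\frac{W}{\cosh^2\lambda}=\Big(\log\cosh t-\frac{t^2}{2\cosh^2\lambda}\Big)+\frac{t^2/2-W}{\cosh^2\lambda}.$$
Both terms on the right are subharmonic on $|t|<\lambda$, and $u=\log\cosh t$ off the support of $W$. So $u$ is subharmonic.

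As a function of $p$, it is a $\Lambda$-potential for $\Lambda=\lambda^2/(2\cosh^2\lambda)$. It is nonnegative outside the images of $\operatorname{supp}W_1$ and $\operatorname{supp}W_2$, which are disjoint compact sets containing $K_1$ and $K_2$. Hence this $\Lambda$ is separable. Letting $\lambda\uparrow\pi\ell/2$ proves the lower bound.

**Step 4: the upper bound.** Now let $\lambda=(1+\varepsilon)\pi\ell/2$, so that $\Lambda_\varepsilon=\lambda^2/2$. Let $u$ be any $\Lambda_\varepsilon$-potential, viewed as a function of $\zeta$. The function
$$\omega\mapsto u\big(\alpha_1+\lambda\Phi(\omega)\big)$$
is subharmonic on the right half-plane and is bounded above by $\lambda^2/2$.

Define $\delta>0$ by $\lambda|\Phi(-i(1+\delta))|=\min\{\alpha_1,\pi-\alpha_2\}$. Then $\delta\to0$ as $a,b\to\mu$. By (9), the boundary values of this function are at most

- $\lambda^2\tau^2/2$ for $|\tau|<1$;
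- $0$ for $1<|\tau|<1+\delta$;
- $-\lambda^2/2$ for $|\tau|\ge1+\delta$.

The Poisson inequality gives, for real $\omega>0$,
$$u\big(\alpha_1+\lambda\Phi(\omega)\big)\le\frac{\lambda^2}{\pi}\Big(J(\omega)+\arctan\omega-\arctan\frac{\omega}{1+\delta}\Big)\le\frac{\lambda^2}{\pi}\big(J(\omega)+\delta\big).$$
Define $\omega_\varepsilon>0$ by $\Phi(\omega_\varepsilon)=2/(\pi(1+\varepsilon))$. As $\omega$ ranges over $[\omega_\varepsilon,\infty)$, the point $\alpha_1+\lambda\Phi(\omega)$ covers $(\alpha_1,\alpha_1+\ell]$. The same argument with $\alpha_2-\lambda\Phi(\omega)$ covers the other half of the gap.

The number $J(\omega_\varepsilon)$ is negative and depends only on $\varepsilon$. Once $a$ and $b$ are close enough to $\mu$, we have $J(\omega_\varepsilon)+\delta<0$. There is then $c=c(a,b,\varepsilon)>0$ with
$$U_{\Lambda_\varepsilon}\le-c\quad\text{on }[0,1]. \tag{10}$$
This interval is connected and meets both families. So $\Lambda_\varepsilon$ is not separable, and $\Lambda^*\le\Lambda_\varepsilon$.

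Finally, consider any classifier on $n$ records with $\mathrm{Adv}\le e^{-n\Lambda_\varepsilon}$, and let $F(p)=\varphi_2[(1-p,p)]$. Differentiating one record at a time gives $|F'(p)|\le n(|p|+|1-p|)^{n-1}$ on $\mathbb C$. Markov's inequality for polynomials, applied to $F-F(a)$ on $[0,a]$ and to $F-F(b)$ on $[b,1]$, gives $|F'|\le Cn^2e^{-n\Lambda_\varepsilon}$ on $K$. By Proposition 2.1(3) and (10), $|F'|\le Cn^2e^{-cn}$ on $[a,b]$. Therefore
$$1-2\,\mathrm{Err}\le F(b)-F(a)\le Cn^2e^{-cn}.$$
The limit $\pi^2/4$ follows from the two bounds on $\Lambda^*$ and from $\mathsf C(a,b)\sim\ell^2/2$. ∎
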